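\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\UW}{\mathrm{UW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PEF}{P_{\mathrm{EF1}}}
\newcommand{\PPO}{P_{\mathrm{EF1+PO}}}

\title{On the Price of Fair Additive Welfarist Rules under Point Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who divide indivisible goods are often asked to spread a budget of $T$ integer points over the goods.
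For such additive utilities, many additive welfarist rules besides maximum Nash welfare (MNW) guarantee envy-freeness up to one good (EF1).
We determine how much utilitarian welfare these rules lose as a function of $T$, in the worst case over all numbers of agents and all instances in which every agent can receive positive utility.
MNW loses a factor between $T-1$ and $T$, as does every rule that assigns the score $-\infty$ to zero utility.
Every other additive welfarist rule that guarantees EF1 for all budgets loses a factor of $\sqrt{\kappa T}/2+O(\kappa)$, where $\kappa\ge1$ is an explicit constant of the rule.
We also show that the price of EF1 itself is within $1/2$ of $\sqrt T/2$, and equals $T/(2\sqrt T-1)$ when $T$ is a perfect square.
The latter ratio can always be achieved together with Pareto optimality, in time polynomial in $T$ and the numbers of agents and goods.
These results characterize the rule defined by $\log(1+x)$ as the only additive welfarist rule that guarantees EF1 for all budgets and asymptotically attains the price of EF1.
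\end{abstract}

\section{Introduction}

Heirs who share an estate, or partners who dissolve a business, must decide who gets which item.
The theory of \emph{fair division} provides both criteria for judging such decisions and rules for making them \citep{Moulin03}.
For indivisible goods, a standard criterion of fairness is \emph{envy-freeness up to one good (EF1)}, under which any envy towards an agent disappears once a suitable good is taken out of that agent's bundle \citep{Lipton04,Budish11}.
A standard criterion of efficiency is \emph{Pareto optimality (PO)}.

\citet{Caragiannis19} showed that for additive utilities, both criteria are met by the \emph{maximum Nash welfare (MNW)} rule.
This is the \emph{additive welfarist rule} with $f=\log$, where the rule with function $f$ maximizes the sum of $f$ over the agents' utilities.
For real-valued utilities, MNW is essentially the only welfarist rule that guarantees EF1 \citep{Suksompong23,Yuen23}, or even envy-freeness up to any fixed number of goods \citep{CST26}.
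In practice, however, utilities are often integers: on the website Spliddit, each agent distributes $1000$ points among the goods \citep{Goldman14}.
For integer utilities, EF1 is also guaranteed by the \emph{maximum harmonic welfare (MHW)} rule \citep{Montanari25} and, as \citet{CSY26} discovered, by the rule with $f(x)=\log(x+c)$ for every $c\in[0,1]$.
These rules can behave very differently.

\begin{example}\label{ex:piano}
Let $q\in\{1,\dots,499\}$.
Alice puts $q$ points on a lamp and $1000-q$ points on a piano.
Bob puts $q$ points on the piano and $1000-q$ points on a house, while Carol puts all $1000$ points on the house.
If Carol gets the house and Alice the lamp, then either way of assigning the piano to Alice or Bob is EF1.
The joint utility of Alice and Bob is $1000$ if Alice gets the piano, and $2q$ if Bob does.
MNW gives the piano to Bob even for $q=1$.
MHW does so only for $q\ge24$, and the rule with $\log(1+x)$ only for $q\ge31$.
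\end{example}

Motivated by a similar example, \citet{CSY26} proposed comparing the rules by their losses in social welfare.
Such a loss is usually measured by the \emph{price of fairness}, the worst-case ratio between the optimal utilitarian welfare and the welfare of a fair outcome \citep{Bertsimas11,Caragiannis12}.
By convention, it is expressed in terms of the number of agents~$n$.
The price of EF1 is $\Theta(\sqrt n)$ \citep{Bei21,Barman20} and the price of MNW is $\Theta(n)$ \citep{Bei21}; see \citet{CS26} for recent bounds for other EF1 algorithms.
Yet this parameter does not reveal the difference in Example~\ref{ex:piano}, because the price of \emph{every} additive welfarist rule that guarantees EF1 for integer utilities grows at least linearly in $n$ (Proposition~\ref{prop:n}).

In this paper, we ask instead how the loss depends on the number of points.
This parameter is chosen by the designer, and to our knowledge, the price of fairness has not been studied as a function of it.
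The answer separates the rules sharply and singles out one of them, which is neither MNW nor MHW.

\subsection{Our Results}

We consider agents with additive, non-negative integer utilities, each of whom values the set of all goods at $T$.
Following \citet{CSY26}, we define prices over \emph{positive-admitting} instances, in which all agents can simultaneously receive positive utility.
Each price is a supremum over all numbers of agents and goods.
The formal model appears in Section~\ref{sec:prelim}.

In Section~\ref{sec:ef1}, we establish the benchmark.
Every instance has an EF1 and PO allocation whose utilitarian welfare is at least a $(2\sqrt T-1)/T$ fraction of the optimum, and one can be found in time polynomial in $T$ and the numbers of agents and goods (Theorem~\ref{thm:ef1}).
When $T$ is a perfect square, this fraction cannot be improved, even if PO is dropped.
For every $T$, the price of EF1 is within $1/2$ of $\sqrt T/2$, with or without PO.
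Pseudo-polynomial algorithms for EF1 and PO are due to \citet{Barman18} and \citet{Garg24}; the new feature of ours is its tight utilitarian guarantee.
The best earlier such guarantee that we know of for EF1 and PO is the $O(n)$ price of MNW, and our bound improves on it when $T=o(n^2)$.
Our lower bounds use many agents, and for instances with few agents, the known bounds in terms of $n$ may be the better ones.

In Section~\ref{sec:welfarist}, we determine the price of every additive welfarist rule that guarantees EF1 for all budgets (Theorem~\ref{thm:price}).
If $f(0)=-\infty$, the price is between $T-1$ and $T$.
Otherwise, it is between $\sqrt{\kappa T}/2-\kappa$ and $\sqrt{\kappa T}/2+7\kappa$, where $\kappa\ge1$ is given by a simple formula in terms of $f$.

Our main characterization follows (Theorem~\ref{thm:char}).
Up to positive affine transformations, $\log(1+x)$ is the only function on the non-negative integers whose rule guarantees EF1 for all budgets and has a price asymptotically equal to the price of EF1.
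In fact, these two prices differ by less than $8$ for every $T$.
This function has previously served as a smoothed version of Nash welfare, for example in the allocation of public goods \citep{Fain18}.

Table~\ref{tab:results} collects our bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
 & Price with $T$ points & Price with $1000$ points\\
\midrule
Best EF1 allocation, with or without PO & $\sqrt T/2+O(1)$ & between $16$ and $16.07$\\
Rule with $\log(1+x)$ & $\sqrt T/2+O(1)$ & between $16$ and $21$\\
MHW & $e^{\gamma/2}\sqrt T/2+O(1)$ & more than $21.2$\\
MNW & between $T-1$ and $T$ & at least $999$\\
\bottomrule
\end{tabular}
\caption{Worst-case losses in utilitarian welfare over positive-admitting instances with any number of agents. Here $\gamma$ is the Euler--Mascheroni constant, so that $e^{\gamma/2}\approx1.33$.}
\label{tab:results}
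\end{table}

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} has a set $N$ of $n\ge2$ agents, a set $M$ of $m$ goods, and a utility $u_i(g)\in\Z_{\ge0}$ for each agent $i$ and good $g$.
Utilities are additive, so $u_i(S)=\sum_{g\in S}u_i(g)$ for $S\subseteq M$.
An \emph{allocation} $\A=(A_i)_{i\in N}$ partitions $M$ into possibly empty bundles.
It is \emph{EF1} if for all agents $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$.
It is \emph{PO} if no allocation gives every agent at least as much utility and some agent more.
Its \emph{utilitarian welfare} is $\UW(\A)=\sum_iu_i(A_i)$.
We write $\OPT(\I)$, or simply $\OPT$, for the largest utilitarian welfare in an instance $\I$.

For a positive integer $T$, we call an instance
\begin{itemize}[nosep]
\item \emph{$T$-point} if $u_i(M)=T$ for every agent $i$;
\item \emph{$T$-bounded} if $u_i(M)\le T$ for every agent $i$;
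\item \emph{positive-admitting} if some allocation gives every agent positive utility.
\end{itemize}

Throughout, $f:\Z_{\ge0}\to\R\cup\{-\infty\}$ is strictly increasing.
The \emph{additive welfarist rule with $f$} may choose any allocation that maximizes $W_f(\A)=\sum_if(u_i(A_i))$, and we call these allocations \emph{$f$-optimal}.
We say that $f$ \emph{guarantees EF1} if for every $T$, every $f$-optimal allocation of every positive-admitting $T$-point instance is EF1.

\begin{definition}
The \emph{price of EF1} and the \emph{price of the rule with $f$} are
\[
\PEF(T)=\sup_{\I}\frac{\OPT(\I)}{\max\{\UW(\A):\A\text{ is EF1}\}},\qquad
P_f(T)=\sup_{\I}\frac{\OPT(\I)}{\min\{\UW(\A):\A\text{ is $f$-optimal}\}},
\]
where $\I$ ranges over all positive-admitting $T$-point instances.
The price $\PPO(T)$ is defined like $\PEF(T)$, with the maximum taken over allocations that are both EF1 and PO.
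\end{definition}

Although $P_f$ is defined with the worst tie-breaking, all of our lower bounds on it hold for every tie-breaking.

\subsection{Examples of Additive Welfarist Rules}

Let $\lambda_c(x)=\log(x+c)$, where $\log$ is the natural logarithm and $\log0=-\infty$.
Let $H(x)=\sum_{t=1}^x1/t$.
MNW is the rule with $\lambda_0$, and MHW is the rule with $H$.
The function $H$ guarantees EF1 \citep[Appendix~C]{Montanari25}, and so does $\lambda_c$ for every $c\in[0,1]$ \citep[Section~4.4]{CSY26}.

We will see in Lemma~\ref{lem:growth} that if $f$ guarantees EF1, then $\alpha=\lim_{x\to\infty}x\,(f(x+1)-f(x))$ exists and is positive and finite.
If, in addition, $f(0)$ is finite, we define
\begin{equation}\label{eq:kappa}
F(x)=\exp\Bigl(\frac{f(x)-f(0)}{\alpha}\Bigr)
\qquad\text{and}\qquad
\kappa(f)=\sup_{a\in\Z_{>0}}\frac{F(a)-1}{a}.
\end{equation}
Then $F(0)=1$, and the $f$-optimal allocations are those that maximize $\prod_iF(u_i(A_i))$.
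For instance, $\lambda_c$ with $0<c\le1$ has $F(x)=1+x/c$ and $\kappa(\lambda_c)=1/c$.

\subsection{Bounded Instances}

For lower bounds, it is convenient to leave some points unspent.
\citet[Section~3.3]{CSY26} absorb such points with one extra good and one extra agent.
We combine their device with replication.

Let $\I$ be a positive-admitting $T$-bounded instance and let $t\in\Z_{>0}$.
The instance $\I^t$ consists of $t$ disjoint copies of $\I$, an extra agent, and an extra good $g^*$.
An agent in a copy has no value for the goods of other copies, and spends her remaining points on $g^*$.
The extra agent spends all $T$ points on $g^*$.
Thus, $\I^t$ is a positive-admitting $T$-point instance with $\OPT(\I^t)=t\cdot\OPT(\I)+T$.

\begin{lemma}\label{lem:pad}
Let $\I$ be a positive-admitting $T$-bounded instance.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\A$ is $f$-optimal in $\I$, then using $\A$ in every copy and giving $g^*$ to the extra agent is $f$-optimal in $\I^t$.
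\item If all $f$-optimal allocations of $\I$ have utilitarian welfare at most $w$, then all $f$-optimal allocations of $\I^t$ have utilitarian welfare at most $tw+T$. Consequently, $P_f(T)\ge\OPT(\I)/w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W^*$ be the maximum of $W_f$ in $\I$, which is finite because $\I$ is positive-admitting.
Take any allocation $\B$ of $\I^t$.
For each copy $s$, let $\B^s$ be an allocation of that copy in which every agent keeps all goods of the copy that she holds in $\B$.
Let $\B'$ combine $\B^1,\dots,\B^t$ and give $g^*$ to the extra agent.

If the extra agent holds $g^*$ in $\B$, then the utility vector of $\B$ is coordinatewise at most that of $\B'$.
If another agent $j$ holds $g^*$, then the extra agent has utility $0$ and agent $j$ has utility at most $T$, so the same comparison holds after we swap these two entries in the utility vector of $\B$.
In both cases,
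\[
W_f(\B)\le f(T)+\sum_sW_f(\B^s)\le f(T)+tW^*
\qquad\text{and}\qquad
\UW(\B)\le T+\sum_s\UW(\B^s).
\]
The first chain proves (i).
If $\B$ is $f$-optimal, then this chain holds with equality, so every $\B^s$ is $f$-optimal and $\UW(\B)\le tw+T$.
Letting $t\to\infty$ completes the proof of (ii).
\end{proof}

\section{Arbitrary EF1 Allocations}\label{sec:ef1}

We first determine how much welfare EF1 costs when we are free to choose the allocation in any way.

\begin{theorem}\label{thm:ef1}
Every $T$-bounded instance has an EF1 and PO allocation $\A$ with
\[
\OPT\le\frac{T}{2\sqrt T-1}\cdot\UW(\A),
\]
and such an allocation can be computed in time polynomial in $n$, $m$, and $T$.
Moreover, for all positive integers $k,\ell$ with $k\ell\le T$,
\[
\frac{k\ell}{k+\ell-1}\le\PEF(T)\le\PPO(T)\le\frac{T}{2\sqrt T-1}.
\]
In particular, both prices are within $1/2$ of $\sqrt T/2$, and they equal $T/(2\sqrt T-1)$ if $T$ is a perfect square.
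\end{theorem}

For $T=1000$, taking $k=31$ and $\ell=32$ places both prices between $16$ and $16.07$.
The upper bound has the same form as the bound $n/(2\sqrt n-1)$ of \citet{Bertsimas11} for Nash bargaining over convex utility sets, with the number of points in place of the number of agents.

We prove Theorem~\ref{thm:ef1} through three lemmas.
The first adapts the construction behind the $\Omega(\sqrt n)$ bound of \citet{Bei21}.

\begin{lemma}\label{lem:ef1lower}
If $k,\ell\in\Z_{>0}$ satisfy $k\ell\le T$, then $\PEF(T)\ge k\ell/(k+\ell-1)$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$.
Let $\I$ have $k$ agents and $k$ goods, where agent~$1$ values each good at $\ell$ and the other agents value each good at $1$.
This instance is positive-admitting and $T$-bounded, and $\OPT(\I)=k\ell$.

Take an EF1 allocation of $\I^t$, and consider a copy in which no agent holds $g^*$.
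If agent~$1$ of this copy held two of its goods, then one of the other $k-1$ agents would hold none of them.
That agent would have utility $0$, and EF1 would fail for her.
Hence, the agents of this copy have total utility at most $\ell+k-1$.
There is at most one remaining copy, which together with the extra agent contributes at most $k\ell+T\le2T$.
Therefore, $\PEF(T)\ge(tk\ell+T)/(t(k+\ell-1)+2T)$, and we let $t\to\infty$.
\end{proof}

For the upper bound, we use a market-based procedure.
As in the algorithm of \citet{Barman18}, it starts from a utilitarian optimum, keeps every good with an agent whose rescaled value for it is nearly highest, and relies on integrality to turn approximate guarantees into exact ones.
Its update rule follows the idea of auction algorithms \citep{Bertsekas88,GargKapoor06}.
What we need in addition is that the scale of each agent stays between $1$ and (roughly) her own utility.

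Fix a $T$-bounded instance, and let $\varepsilon=1/(4nT^3)$ and $\eta=1+\varepsilon$.
The procedure maintains an allocation $\A$ and a \emph{scale} $\omega_i$ for each agent $i$.
Write $y_i=u_i(A_i)$.
Let $D_i=y_i-\max_{g\in A_i}u_i(g)$, with $D_i=0$ if $A_i=\emptyset$, and call agent $i$ \emph{overfull} if $\eta D_i\ge\omega_i$.
\begin{enumerate}
\item Set all scales to $1$, and give each good to an agent who values it most.
\item While there is an overfull agent $j$, do the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If some $g\in A_j$ has $u_j(g)/\omega_j<\max_iu_i(g)/\omega_i$, move one such good to an agent who attains the maximum.
\item Otherwise, multiply $\omega_j$ by $\eta$.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:alg}
The procedure runs in time polynomial in $n$, $m$, and $T$.
At all times,
\begin{align}
u_i(g)/\omega_i&\le\eta\,u_j(g)/\omega_j&&\text{for all $i,j\in N$ and $g\in A_j$},\label{eq:I1}\\
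1\le\omega_j&\le\max\{1,\eta y_j\}&&\text{for all $j\in N$}.\label{eq:I2}
\end{align}
The final allocation is EF1 and PO.
\end{lemma}

\begin{proof}
Both conditions hold after Step~1.
Step~2(a) preserves \eqref{eq:I1} by the choice of the recipient.
It also preserves \eqref{eq:I2}, as agent $j$ retains utility at least $D_j\ge\omega_j/\eta$ and no other utility decreases.

Just before Step~2(b), agent $j$ has the highest scaled value for each of her goods, so \eqref{eq:I1} holds for these goods afterwards.
For the other goods, only the left-hand side of \eqref{eq:I1} can change, and it does not increase.
Since $D_j>0$, agent $j$ holds a good of positive value, and so $D_j\le y_j-1$.
Her new scale is therefore at most $\eta^2D_j\le\eta^2(y_j-1)\le\eta y_j$, where we use $\varepsilon T\le1$.
This proves \eqref{eq:I1} and \eqref{eq:I2}.

By \eqref{eq:I2}, no scale exceeds $\eta T$, so Step~2(b) is executed at most $n(1+\log_\eta T)$ times.
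Scales never decrease, so a good that has been given to an agent cannot move again until her scale is increased.
Hence, each good moves at most $n(1+\log_\eta T)$ times.
This number is polynomial in $n$ and $T$, and all scales are powers of $\eta$ with polynomially bounded exponents.
The bound on the running time follows.

At the end, no agent is overfull.
Let $A_j\neq\emptyset$, and let $g$ be a good in $A_j$ that agent $j$ values most.
For each agent $i$, conditions \eqref{eq:I1} and \eqref{eq:I2} give
\[
u_i(A_j\setminus\{g\})\le\omega_i\cdot\frac{\eta D_j}{\omega_j}<\omega_i\le y_i+1.
\]
As utilities are integers, $\A$ is EF1.
Finally, by \eqref{eq:I1}, every allocation $\B$ satisfies
\[
\sum_i\frac{u_i(B_i)}{\omega_i}\le\eta\sum_j\frac{y_j}{\omega_j}\le\sum_j\frac{y_j}{\omega_j}+\varepsilon nT.
\]
If $\B$ were a Pareto improvement, the left-hand side would exceed $\sum_jy_j/\omega_j$ by at least $1/(\eta T)>\varepsilon nT$.
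Hence, $\A$ is PO.
\end{proof}

\begin{lemma}\label{lem:algwelfare}
Let $R=\max_{k\in\{1,\dots,T\}}\frac{kT}{T+k(k-1)}$.
The final allocation $\A$ satisfies $\OPT\le R\cdot\UW(\A)$.
\end{lemma}

\begin{proof}
Let $\sigma_i=\max\{1,\omega_i/\eta\}$.
By \eqref{eq:I2}, we have $1\le\sigma_i\le\max\{1,y_i\}$ and $\sigma_i\le\omega_i\le\eta\sigma_i$.
Give each good $g\in A_j$ the price $p(g)=u_j(g)/\sigma_j$, and extend $p$ additively to bundles.
Then \eqref{eq:I1} yields $u_i(g)\le\eta^2\sigma_ip(g)$ for all $i$ and $g$.

Let $(O_i)_{i\in N}$ maximize the utilitarian welfare, and put $z_i=u_i(O_i)/\eta^2$.
Thus, $z_i\le T$ and $z_i\le\sigma_ip(O_i)$.
We claim that
\begin{equation}\label{eq:affine}
T(\sigma_i-R)\le R\,y_i(\sigma_i-1).
\end{equation}
Both sides are affine in $\sigma_i$, so it is enough to check $\sigma_i=1$ and, when $y_i\ge1$, also $\sigma_i=y_i$.
The first case holds because $R\ge1$.
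The second reads $y_iT\le R\,(T+y_i(y_i-1))$, which holds by the definition of $R$.

Dividing \eqref{eq:affine} by $\sigma_i$, we obtain
\[
z_i-R\,p(O_i)\le z_i\Bigl(1-\frac R{\sigma_i}\Bigr)\le\max\Bigl\{0,\;T\Bigl(1-\frac R{\sigma_i}\Bigr)\Bigr\}\le R\Bigl(y_i-\frac{y_i}{\sigma_i}\Bigr).
\]
Since $\sum_ip(O_i)=p(M)=\sum_iy_i/\sigma_i$, summing over the agents gives $\OPT\le\eta^2R\cdot\UW(\A)$.

It remains to remove the factor $\eta^2\le1+3\varepsilon$.
Write $R=kT/d$ with positive integers $k\le T$ and $d$.
As $\UW(\A)\le nT$, we have
\[
d\cdot\OPT\le kT\cdot\UW(\A)+3\varepsilon nT^3<kT\cdot\UW(\A)+1,
\]
and integrality gives $d\cdot\OPT\le kT\cdot\UW(\A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef1}]
Since $T/k+k\ge2\sqrt T$ for all $k>0$, we have $R\le T/(2\sqrt T-1)\le(\sqrt T+1)/2$.
Lemmas~\ref{lem:alg} and~\ref{lem:algwelfare} now give the first statement and the upper bound, and Lemma~\ref{lem:ef1lower} gives the lower bound.
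For $k=\ell=\lfloor\sqrt T\rfloor$, the lower bound is $k^2/(2k-1)$.
This exceeds $(\sqrt T-1)/2$, and it meets the upper bound when $T=k^2$.
\end{proof}

\section{Additive Welfarist Rules}\label{sec:welfarist}

We now return to additive welfarist rules.
Recall the constant $\kappa(f)$ from \eqref{eq:kappa}.

\begin{theorem}\label{thm:price}
Suppose that $f$ guarantees EF1, and let $T\in\Z_{>0}$.
\begin{enumerate}[label=(\roman*)]
\item If $f(0)=-\infty$, then $T-1\le P_f(T)\le T$.
\item If $f(0)$ is finite, then $\kappa=\kappa(f)$ satisfies $1\le\kappa<\infty$, and
\[
\frac{\sqrt{\kappa T}}2-\kappa\le P_f(T)\le\frac{\sqrt{\kappa T}}2+7\kappa.
\]
\end{enumerate}
\end{theorem}

Comparing this with Theorem~\ref{thm:ef1} leads to our characterization.

\begin{theorem}\label{thm:char}
For a strictly increasing function $f:\Z_{\ge0}\to\R\cup\{-\infty\}$, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
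\item $f$ guarantees EF1, and $P_f(T)/\PEF(T)\to1$ as $T\to\infty$.
\item $f$ guarantees EF1, and $P_f(T)<\PEF(T)+8$ for all $T$.
\item There are $\alpha>0$ and $\beta\in\R$ such that $f(x)=\alpha\log(1+x)+\beta$ for all $x\in\Z_{\ge0}$.
\end{enumerate}
\end{theorem}

We first bound the growth of $f$, then establish the two bounds in Theorem~\ref{thm:price}(ii), and finally put the pieces together.

\subsection{Growth of the Welfare Function}

\citet[Section~4.4]{CSY26} proved that if all $f$-optimal allocations of all positive-admitting two-agent instances with integer utilities are EF1, then $f$ satisfies their Condition~6a:
\begin{equation}\label{eq:6a}
f((k+1)b-1)-f(kb-1)>f((k+1)a)-f(ka)\qquad\text{for all }k,a,b\in\Z_{>0}.
\end{equation}
They also showed that the increments of such a function are $\Theta(1/x)$.
We need a more precise form of this fact.

\begin{lemma}\label{lem:growth}
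Suppose that $f$ guarantees EF1, and let $d_x=f(x+1)-f(x)$.
Then $\alpha=\lim_{x\to\infty}xd_x$ exists, $0<\alpha<\infty$, and
\[
d_k\le\alpha\log\frac{k+1}k\le d_{k-1}\qquad\text{for all }k\in\Z_{>0}.
\]
\end{lemma}

\begin{proof}
Any positive-admitting two-agent instance $\I$ is $T$-bounded for some $T$.
By Lemma~\ref{lem:pad}(i), each $f$-optimal allocation of $\I$ extends to an $f$-optimal allocation of $\I^1$, and is therefore EF1.
Hence, \eqref{eq:6a} holds.

Taking $a=b=1$ shows that the sequence $(d_x)$ is decreasing.
Now fix $k\ge2$, let $x\ge k+1$, and take $b=1$ and $a=\lfloor x/(k+1)\rfloor$.
We get
\[
d_{k-1}>f((k+1)a)-f(ka)\ge a\,d_{(k+1)a-1}\ge a\,d_x,
\]
so $\limsup_{x\to\infty}xd_x\le(k+1)d_{k-1}<\infty$.
As $k$ is arbitrary, $\limsup_xxd_x\le\liminf_k(k+1)d_{k-1}=\liminf_xxd_x$.
Thus, the limit $\alpha$ exists and is finite.
Taking $k=a=1$ gives $d_1<b\,d_{b-1}$ for all $b\ge2$, so $\alpha\ge d_1>0$.

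Since $d_x=(\alpha+o(1))/x$, the right-hand side of \eqref{eq:6a} tends to $\alpha\log\frac{k+1}k$ as $a\to\infty$, and the left-hand side tends to the same value as $b\to\infty$.
The desired inequalities follow by taking $a=1$ with $b\to\infty$, and $b=1$ with $a\to\infty$.
\end{proof}

In the rest of this subsection and in the next two, we assume that $f$ guarantees EF1 and that $f(0)$ is finite.
Summing the inequalities of Lemma~\ref{lem:growth} and using that $(d_x)$ is decreasing, we find that the following hold for integers $x$ and $a\ge0$:
\begin{align}
F(x+a)/F(x)&\ge1+a/(x+1)&&\text{if }x\ge0,\tag{F1}\label{F1}\\
F(x+a)/F(x)&\le1+a/x&&\text{if }x\ge1,\tag{F2}\label{F2}\\
F(x+a)/F(x)&\le F(a)\le1+\kappa a&&\text{if }x\ge0.\tag{F3}\label{F3}
\end{align}
By \eqref{F1} and \eqref{F2}, we have $1+a\le F(a)\le aF(1)$ for $a\ge1$.
Therefore,
\begin{equation}\label{eq:kappaone}
1\le\kappa<\infty,\qquad\text{and $\kappa=1$ if and only if $F(x)=1+x$ for all $x\in\Z_{\ge0}$.}
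\end{equation}
We will use the notation
\[
\tau=\sqrt{T/\kappa},\qquad\rho=\frac{\sqrt{\kappa T}}2=\frac{\kappa\tau}2,\qquad\text{so that}\qquad T=\kappa\tau^2=2\rho\tau.
\]

\subsection{Lower Bound}

Our instances generalize Example~\ref{ex:piano}: one agent values highly a number of goods, each of which is the only good that some other agent wants.

\begin{lemma}\label{lem:star}
Let $q,a_1,\dots,a_s\in\Z_{>0}$ and $b_1,\dots,b_s\in\Z_{\ge0}$ satisfy $b_l<q\,(F(a_l)-1)$ for all $l$.
Consider agents $0,\dots,s$ and goods $g_0,\dots,g_s$ with $u_0(g_0)=q$, with $u_0(g_l)=b_l$ and $u_l(g_l)=a_l$ for $l\ge1$, and with all other utilities zero.
The only $f$-optimal allocation gives $g_l$ to agent $l$ for every $l$.
\end{lemma}

\begin{proof}
In any allocation, let $L$ be the set of agents $l\ge1$ who do not hold $g_l$; these agents have utility~$0$.
Agent~$0$ has utility at most $q+\sum_{l\in L}b_l$.
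If $L\ne\emptyset$, then \eqref{F2} gives
\[
\frac{F(q+\sum_{l\in L}b_l)}{F(q)}\le1+\sum_{l\in L}\frac{b_l}q\le\prod_{l\in L}\Bigl(1+\frac{b_l}q\Bigr)<\prod_{l\in L}F(a_l),
\]
so the allocation is worse than the one in the statement.
If $L=\emptyset$, then optimality requires that $g_0$ go to agent~$0$.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $P_f(T)\ge\rho-\kappa$.
\end{lemma}

\begin{proof}
Let $q=\lceil\tau\rceil$, so that $1\le q\le T$.
Choose $a\in\Z_{>0}$ with $F(a)-1\ge(\kappa-1/q)a$.
Write $q=a_1+\dots+a_s$ with $a_1=\dots=a_{s-1}=a$ and $1\le a_s\le a$.
By \eqref{F2}, $F(a_s)\ge F(a)a_s/a\ge(\kappa-1/q)a_s$.
Hence,
\[
\sum_{l=1}^s(F(a_l)-1)\ge(\kappa-1/q)q-1=\kappa q-2.
\]
Let $b_l$ be the largest integer strictly below $q\,(F(a_l)-1)$.
As $s\le q$, we have $q+\sum_lb_l\ge q+q(\kappa q-2)-s\ge\kappa q^2-2q$.
If $q+\sum_lb_l>T$, decrease the $b_l$, keeping them non-negative integers, until this sum equals $T$.

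The instance of Lemma~\ref{lem:star} is now positive-admitting and $T$-bounded, and it has $\OPT\ge\min\{T,\kappa q^2-2q\}$.
Its only $f$-optimal allocation has utilitarian welfare $2q$.
By Lemma~\ref{lem:pad}(ii),
\[
P_f(T)\ge\min\Bigl\{\frac T{2q},\,\frac{\kappa q}2-1\Bigr\}\ge\min\Bigl\{\frac{\kappa\tau^2}{2(\tau+1)},\,\rho-1\Bigr\}\ge\rho-\kappa.\qedhere
\]
\end{proof}

\subsection{Upper Bound}

Fix a $T$-bounded instance, an $f$-optimal allocation $\A$, and an allocation $(O_i)_{i\in N}$ of maximum utilitarian welfare.
We may delete all goods that nobody values.
Write $y_i=u_i(A_i)$ and $Y_i=y_i+1$.
For a good $g\in A_j\cap O_i$, where possibly $i=j$, let
\[
a_g=u_j(g),\qquad b_g=u_i(g),\qquad r_g=b_g/Y_i.
\]
Then $\UW(\A)=\sum_ga_g$ and $\OPT=\sum_gb_g$.
Moreover, $a_g\ge1$, as otherwise handing $g$ to an agent who values it would increase $W_f$.
Call $g\in A_j$ \emph{heavy} if $a_g>y_j/2$, and \emph{light} otherwise; each bundle $A_j$ has at most one heavy good.
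Finally, let $\theta_i=\max_{g\in O_i}b_g/a_g$, with $\theta_i=0$ if $O_i=\emptyset$.

We begin with the consequences of moving a single good.

\begin{lemma}\label{lem:one}
Every $g\in A_j$ satisfies $r_g\le\kappa a_g$, and $r_g\le2a_g/y_j$ if $g$ is light.
In particular, $\theta_i\le\kappa Y_i$ for every agent $i$.
\end{lemma}

\begin{proof}
Let $g\in A_j\cap O_i$.
If $i=j$, then $r_g=a_g/Y_j$ and both bounds are clear.
Otherwise, moving $g$ to agent $i$ does not increase $W_f$, so \eqref{F1} gives
\[
1+r_g\le\frac{F(y_i+b_g)}{F(y_i)}\le\frac{F(y_j)}{F(y_j-a_g)}.
\]
The right-hand side is at most $1+\kappa a_g$ by \eqref{F3}.
If $g$ is light, it is at most $1+a_g/(y_j-a_g)\le1+2a_g/y_j$ by \eqref{F2}.
\end{proof}

Lemma~\ref{lem:one} implies that the values $r_g$ of the light goods in $A_j$ sum to at most $2$, and to at most $1$ if $A_j$ also contains a heavy good.
It already yields the correct order of growth.

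\begin{lemma}\label{lem:crude}
We have $\OPT\le(2\rho+\kappa)\UW(\A)$.
\end{lemma}

\begin{proof}
Let $q_i=\sum_{g\in O_i}a_g$.
By Lemma~\ref{lem:one},
\[
u_i(O_i)\le\min\{T,\kappa(1+y_i)q_i\}\le\kappa q_i+\sqrt{T\kappa y_iq_i}\le\kappa q_i+\rho(y_i+q_i).
\]
Summing over $i$ proves the lemma, since $\sum_iq_i=\sum_iy_i=\UW(\A)$.
\end{proof}

This argument loses a factor of two because it uses each $y_j$ twice: once for the goods that agent $j$ should receive, and once for the goods that she should give up.
The next lemma shows that an agent cannot be important in both roles.
If she has much to gain, then she can be compensated cheaply, and so her own goods cannot be very valuable to others.

\begin{lemma}\label{lem:two}
If $\theta_j>1$, then $\sum_{g\in A_j}r_g\le2\kappa Y_j/\theta_j$.
\end{lemma}

\begin{proof}
The right-hand side is at least $2$ by Lemma~\ref{lem:one}, so we may assume that $A_j$ contains a heavy good $g$.
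It then suffices to show that $1+r_g\le2\kappa Y_j/\theta_j$.
If $g\in O_j$, this holds because $r_g\le1$.

Suppose that $g\in O_i$ with $i\ne j$.
Take $h\in O_j$ with $b_h=\theta_ja_h$.
Since $\theta_j>1$, we have $h\in A_k$ for some $k\ne j$, where possibly $k=i$.
We change $\A$ in three steps and track the product of the agents' $F$-values.
\begin{itemize}
\item Take $h$ away from agent $k$. By \eqref{F3}, the product is multiplied by at least $1/(1+\kappa a_h)$.
\item Replace $g$ by $h$ in the bundle of agent $j$. The product is multiplied by at least $F(b_h)/F(y_j)$. This is at least $b_h/Y_j$, by \eqref{F1} if $b_h\ge y_j$ and by \eqref{F2} if $b_h<y_j$.
\item Give $g$ to agent $i$, whose current utility is at most $y_i$. By \eqref{F1}, the product is multiplied by at least $1+r_g$.
\end{itemize}
As $\A$ is $f$-optimal and $\kappa a_h\ge1$, we conclude that
\[
1+r_g\le\frac{(1+\kappa a_h)Y_j}{b_h}\le\frac{2\kappa a_hY_j}{b_h}=\frac{2\kappa Y_j}{\theta_j}.\qedhere
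\]
\end{proof}

\begin{lemma}\label{lem:upper}
We have $\OPT\le(\rho+7\kappa)\UW(\A)$.
\end{lemma}

\begin{proof}
If $\tau\le12$, then $\rho\le6\kappa$ and Lemma~\ref{lem:crude} suffices.
Assume that $\tau>12$, so that $\rho>6\kappa$.

We split each value $b_g$ between the agents who hold $g$ in the two allocations.
Each agent $j$ pays for the goods in $A_j$ according to one of two schemes: either she pays $\rho a_g$ for every $g\in A_j$, or she pays $\min\{b_g,2\tau r_g\}$ for every $g\in A_j$.
She uses the scheme with the smaller total, and we denote this total by $\pi_j$.
Then
\begin{equation}\label{eq:pay}
\pi_j\le\rho y_j,\qquad\pi_j\le T+2\tau,\qquad\text{and}\qquad\pi_j\le8\rho Y_j/\theta_j\ \text{ if }\theta_j>1.
\end{equation}
The first bound comes from the first scheme.
The second scheme costs at most $4\tau\le T+2\tau$ if all goods in $A_j$ are light, and at most $T+2\tau$ if one of them is heavy.
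The third bound follows from Lemma~\ref{lem:two}, since $4\tau\kappa=8\rho$.

For a good $g\in O_i$, the payment is at least $(\rho/\theta_i)b_g$ under the first scheme, and equals $\min\{1,2\tau/Y_i\}\,b_g$ under the second.
The unpaid part of $b_g$ is therefore at most $s_ib_g$, where
\[
s_i=\max\Bigl\{0,\;1-\frac{2\tau}{Y_i},\;1-\frac\rho{\theta_i}\Bigr\}
\]
and the last entry is omitted if $\theta_i=0$.
As $u_i(O_i)\le T$, we obtain $\OPT\le\sum_j(\pi_j+Ts_j)$.
It remains to prove that
\begin{equation}\label{eq:goal}
\pi_j+Ts_j\le(\rho+7\kappa)y_j
\end{equation}
for each agent $j$.
We drop the index $j$ and distinguish three cases.

\underline{Case 1:} $s=0$.
Then \eqref{eq:goal} follows from $\pi\le\rho y$.

\underline{Case 2:} $s=1-2\tau/Y>0$.
By the AM--GM inequality, $\rho Y+2\tau T/Y\ge2\sqrt{2\rho\tau T}=2T$.
The second bound in \eqref{eq:pay} thus gives
\[
\pi+Ts\le2T-\frac{2\tau T}Y+2\tau\le\rho Y+2\tau\le\rho y+\tfrac52\kappa\tau.
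\]
Since $y>2\tau-1>\tau$, inequality \eqref{eq:goal} follows.

\underline{Case 3:} $s=1-\rho/\theta>0$.
Here $\theta>\rho>1$, so the third bound in \eqref{eq:pay} gives
\[
\pi+Ts\le T-\frac\rho\theta\,(T-8Y).
\]
If $8Y\ge T$, then the right-hand side is at most $8Y$, because $\rho/\theta<1$.
In this case $Y\ge T/8>18$, so $8Y\le9y\le(\rho+7\kappa)y$.

If $8Y<T$, we use $\rho/\theta\ge\rho/(\kappa Y)=\tau/(2Y)$ to get
\[
\pi+Ts\le T-\frac{\tau T}{2Y}+4\tau\le\kappa\Bigl(\tau^2-\frac{\tau^3}{2Y}+4\tau\Bigr).
\]
The right-hand side of \eqref{eq:goal} is $\kappa(\tau/2+7)(Y-1)$, so it is enough to show that
\[
\Bigl(\frac\tau2+7\Bigr)Y+\frac{\tau^3}{2Y}\ge\tau^2+\frac92\tau+7.
\]
By the AM--GM inequality, the left-hand side is at least $\sqrt{\tau^4+14\tau^3}$.
Finally,
\begin{equation}\label{eq:poly}
\tau^4+14\tau^3\ge\Bigl(\tau^2+\frac92\tau+7\Bigr)^2,
\end{equation}
since this is equivalent to $5\tau^3\ge\frac{137}4\tau^2+63\tau+49$, which holds for $\tau>12$.
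\end{proof}

\subsection{Characterization and Examples}

We can now prove the two theorems of this section.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Part (ii) follows from \eqref{eq:kappaone} and Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

For part (i), every $f$-optimal allocation of a positive-admitting instance gives each agent utility at least $1$, while $\OPT\le nT$.
Hence, $P_f(T)\le T$.
For the lower bound, we may assume that $T\ge2$, and we use Example~1.1 of \citet{CSY26} with the number of agents made independent of the budget.
Take $n$ agents and $n$ goods with $u_1(g_1)=T$, with $u_i(g_{i-1})=T-1$ and $u_i(g_i)=1$ for $i\ge2$, and with all other utilities zero.
All agents have positive utility only if each agent $i$ receives $g_i$.
This allocation has utilitarian welfare $T+n-1$, whereas $\OPT\ge(n-1)(T-1)$.
Letting $n\to\infty$ gives $P_f(T)\ge T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
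(c) $\Rightarrow$ (b):
The rule with $f$ is the rule with $\lambda_1$, so $f$ guarantees EF1, and $\kappa(f)=1$.
By Theorems~\ref{thm:price} and~\ref{thm:ef1}, $P_f(T)\le\sqrt T/2+7\le\PEF(T)+15/2$.

(b) $\Rightarrow$ (a):
Since $f$ guarantees EF1, we have $P_f(T)\ge\PEF(T)$, and the latter tends to infinity.

(a) $\Rightarrow$ (c):
By Theorems~\ref{thm:price} and~\ref{thm:ef1}, the ratio $P_f(T)/\PEF(T)$ tends to infinity if $f(0)=-\infty$, and to $\sqrt{\kappa(f)}$ otherwise.
Hence, $f(0)$ is finite and $\kappa(f)=1$.
By \eqref{eq:kappaone}, $F(x)=1+x$ for all $x$, that is, $f(x)=\alpha\log(1+x)+f(0)$.
\end{proof}

As $\kappa(\lambda_c)=1/c$ for $0<c\le1$, every value $\kappa\ge1$ occurs in Theorem~\ref{thm:price}.
Next, we evaluate the constant for MHW.

\begin{proposition}\label{prop:mhw}
We have $\kappa(H)=e^\gamma$. Hence, the price of MHW is $e^{\gamma/2}\sqrt T/2+O(1)$.
\end{proposition}

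\begin{proof}
Here $\alpha=1$ and $F(a)=e^{H(a)}$, so $(F(a)-1)/a\to e^\gamma$ as $a\to\infty$.
It remains to show that $e^{H(a)}\le1+e^\gamma a$ for all $a\ge1$.
For $a=1$, this follows from $e^\gamma>1.78$.

Let $c=e^{-\gamma}>0.56$.
For $a\ge2$, we have $(a+c)(a+1+c)-(a+1)^2=(2c-1)a+c^2+c-1>0$.
The standard inequality $\log(1+t)\le t/\sqrt{1+t}$ for $t\ge0$ then gives
\[
\log\frac{a+1+c}{a+c}\le\frac1{\sqrt{(a+c)(a+1+c)}}<\frac1{a+1}.
\]
Thus, $H(a)-\log(a+c)$ is increasing for $a\ge2$.
Its limit is $\gamma$, so $e^{H(a)}\le e^\gamma(a+c)=1+e^\gamma a$.
\end{proof}

The rule with $\lambda_1$ already has a lower price than MHW at the budget used by Spliddit.
For $T=1000$ and $\kappa=1$, inequality \eqref{eq:poly} remains true when $14$ and $7$ are replaced by $10.2$ and $5.1$, and the other steps in the proof of Lemma~\ref{lem:upper} also go through with $5.1$ in place of $7$.
Hence, $P_{\lambda_1}(1000)\le\sqrt{1000}/2+5.1<21$.
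For MHW, let one agent value two goods at $24$ and $976$, and let another agent value only the second good, at $23$.
Since $H(23)+H(24)>7.5>H(1000)$, MHW gives the second good to the second agent, and Lemma~\ref{lem:pad}(ii) yields $P_H(1000)\ge1000/47>21.2$.

Lastly, we confirm that in terms of the number of agents alone, no rule in our class improves on the linear growth of the price of MNW.

\begin{proposition}\label{prop:n}
Suppose that $f$ guarantees EF1, and let $n\ge3$ be odd and $\delta>0$.
For some $T$, there is a positive-admitting $T$-point instance with $n$ agents in which every $f$-optimal allocation $\A$ satisfies $\OPT/\UW(\A)\ge(n+1)/2-\delta$.
\end{proposition}

\begin{proof}
Let $t=(n-1)/2$, let $q\ge2$ be an integer, and put $T=q^2+q-1$.
Let $\I$ be the instance described in Lemma~\ref{lem:star} with $s=1$, $a_1=q$, and $b_1=q^2-1$, so that $\OPT(\I)=T$.
Its only $f$-optimal allocation has utilitarian welfare $2q$.
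This is immediate if $f(0)=-\infty$, and otherwise follows from Lemma~\ref{lem:star}, as $F(q)-1\ge q$.
The instance $\I^t$ has $n$ agents, and by Lemma~\ref{lem:pad}(ii), the ratio in it is at least $(t+1)T/(2tq+T)$.
This tends to $t+1=(n+1)/2$ as $q\to\infty$.
\end{proof}

\section{Conclusion}

We have measured the cost of fairness against the number of points with which agents express their preferences.
In the worst case over the number of agents, EF1 costs a factor of $\sqrt T/2+O(1)$ in utilitarian welfare, and adding PO changes this by at most an additive constant.
Among the additive welfarist rules that guarantee EF1 for all budgets, MNW pays the square of this factor up to a constant, while exactly one rule, defined by $\log(1+x)$, matches it.
The price of MNW buys something in return, namely positive utility for every agent whenever possible; Example~\ref{ex:piano} shows that the rule with $\log(1+x)$ does not offer this.

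Several questions remain.
We have determined the price of the rule with $\log(1+x)$ only up to an additive constant, and it would be interesting to know whether it is always at most $(1+\sqrt{1+T})/2$, the value suggested by Example~\ref{ex:piano}.
One could also seek tight bounds in terms of $n$ and $T$ jointly, or study weaker fairness notions such as envy-freeness up to $k$ goods.
Finally, our characterization concerns a single function that serves all budgets, and we do not know how much can be gained by tailoring $f$ to a particular $T$.

\end{document}
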